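# Hyperbolic Outer Approximations of the Space Tensor Cone: Structure and Optimal Error

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how closely the cone of positive semi-definite space tensors of even order $m\ge4$ can be enclosed in a hyperbolicity cone of degree at most $N$, when no auxiliary variables are allowed. The error is measured on the smallest Z-eigenvalue, relative to the range of the tensor on the unit sphere. With $n=\frac12(m+1)(m+2)$, we show that the least possible error is $\min\{1,n/N\}^2$, up to absolute constant factors. The lower bound holds for every hyperbolic polynomial. It is attained by one sparse linear matrix inequality of order at most $N$. For $N$ linear inequalities, and for measure-based matrix inequalities such as Lasserre's, the least possible error has the larger order $\min\{1,n/N\}$. An error bound for convex programs over the cone follows.

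**Keywords** Space tensor · Nonnegative ternary form · Hyperbolic polynomial · Linear matrix inequality · Outer approximation

## 1 Introduction

Fix an even integer $m\ge4$ and put $n=\frac12(m+1)(m+2)$. We identify a symmetric space tensor of order $m$ with a form $x(y)$ of degree $m$ in $y\in\mathbb R^3$, and with its coefficient vector $x\in\mathbb R^n$. In diffusion magnetic resonance imaging, $x(y)$ models the diffusivity in direction $y$. Estimating it leads to convex programs over the cone
$$\mathcal S=\{x\in\mathbb R^n: x(y)\ge0\ \text{for all } y\in\mathbb R^3\};$$
see [15].

Qi, Xu, Yuan and Zhang [14] solve such programs by enclosing $\mathcal S$ in polyhedral cones. With interior point methods in mind, they also ask whether $\mathcal S$ is a hyperbolicity cone. It is not: all faces of a hyperbolicity cone are exposed [17], while the ray of $y_1^m$ is a non-exposed face of $\mathcal S$. Their two ideas, however, combine into a quantitative question. A cone given by $N$ linear inequalities is a hyperbolicity cone of degree $N$. *How much better can an arbitrary hyperbolicity cone of degree $N$ approximate $\mathcal S$?*

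We show that the optimal error is exactly squared. With the error defined in Sect. 2.1, the following values hold up to constant factors independent of both $m$ and $N$.

| Outer approximation, without auxiliary variables | Least error |
|---|---|
| At most $N$ linear inequalities | $\min\{1,n/N\}$ |
| A measure-based linear matrix inequality (LMI) of order at most $N$ | $\min\{1,n/N\}$ |
| An arbitrary LMI of order at most $N$ | $\min\{1,n/N\}^2$ |
| A hyperbolicity cone of degree at most $N$ | $\min\{1,n/N\}^2$ |

The first two rows are Proposition 1, which is elementary. The last two are Theorems 1 and 2.

The closest earlier construction is Lasserre's hierarchy of measure-based LMIs [9]. De Klerk and Laurent [1] proved that its error on the sphere has exact order $r^{-2}$ at level $r$, which is $N^{-1}$ in three variables. Other semi-definite and polyhedral approximations are studied in [18] and [2]. The eigenvalue hierarchy of Lovitz and Johnston [12] approximates from inside, with proved rate $O(r^{-1})$.

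Sum-of-squares relaxations converge at rate $O(r^{-2})$ on the sphere [3]. On the torus, Zhao and Gan [20, Sect. 10.4] recently obtained a fourth-root law for the degree of such certificates, which is the exponent in (13) below. A sum-of-squares relaxation treats the Gram matrix as an auxiliary variable. Here the matrix has to be a linear function of $x$.

We know of no earlier lower bound of this kind that covers all LMIs. A bound for LMIs would in any case not cover hyperbolicity cones, which may need much larger LMIs [16] or have none at all [13]. Our lower bound uses the Helton–Vinnikov theorem [7, 11]. Our upper bound uses the Fefferman–Phong decomposition [4], as refined by Lerner and Morimoto [10].

Throughout, $c$ and $C$ denote positive absolute constants, which may change from line to line.

## 2 Structure and Lower Bounds

### 2.1 Defining Functions and the Error

Let $B$ be the unit sphere in $\mathbb R^3$. On $B$, the forms of degree $m$ are exactly the even polynomials of degree at most $m$. In particular the constant $1$, which represents $\|y\|^m$, is an interior point of $\mathcal S$. Write $\bar x$ for the mean of $x$ on $B$, and let
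$$\phi(x)=\min_B x,\qquad \operatorname{osc}(x)=\max_Bx-\min_Bx .$$
Thus $\phi(x)$ is the smallest Z-eigenvalue of $x$.

An *outer approximation* is a closed convex cone $K$ with $\mathcal S\subseteq K\ne\mathbb R^n$. Its defining function is
$$\phi_K(x)=\max\{\tau:x-\tau\in K\}.$$
We have $\phi(x)\le\phi_K(x)\le\max_Bx$, because $K$ contains no negative definite tensor. The *error* $\operatorname{err}(K)$ is the least $\varepsilon\ge0$ such that
$$\phi_K(x)-\phi(x)\le\varepsilon\operatorname{osc}(x)\qquad\text{for all }x\in\mathbb R^n. \tag{1}$$
It is always at most $1$.

### 2.2 A Test Tensor

Let $L_1,L_2,L_3$ be the infinitesimal rotations about the coordinate axes. They preserve parity and do not raise degree. The spherical Laplacian and gradient satisfy $\Delta=\sum L_i^2$ and $|\nabla q|^2=\sum(L_iq)^2$. For an even polynomial $q$ of degree at most $m/2$, define
$$R(q)=q\Delta q-|\nabla q|^2\in\mathbb R^n .$$
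Put $\ell=\lfloor m/4\rfloor$, so that $\ell^2\le n\le36\ell^2$. Let $r\in[0,\pi/2]$ be the spherical distance to the nearer of the two poles.

**Lemma 1** *There are even polynomials $w,b$ of degree at most $2\ell$ such that $w$ vanishes at the poles and, on $B$,*
$$c\min\{1,\ell^2r^2\}\le w\le1,\qquad 1-w\le b,\qquad \bar b\le14\ell^{-2}. \tag{2}$$
*Moreover, there are absolute constants $c_1,C_1>0$ such that, for $0<t\le1$,*
$$\ell^{-2}R(t+w)\ge-8b,\qquad \ell^{-2}R(t+w)\ge c_1t-C_1(t+w)^2. \tag{3}$$

*Proof* Let $P_j$ be the Legendre polynomials and let $d=\frac12(\ell+1)(\ell+2)$. Define
$$P=\sum_{\substack{0\le j\le\ell\\ j\equiv\ell\ (\mathrm{mod}\ 2)}}\frac{2j+1}{d}P_j(y_3),\qquad w=1-P^2,\qquad b=P^2+\frac{|\nabla P|^2}{\ell^2}+\frac{(\Delta P)^2}{\ell^4}.$$
The weights $(2j+1)/d$ sum to $1$. Hence $|P|\le1$, with equality at the poles. By orthogonality, $P^2$ has mean $1/d$. Since $-\Delta$ acts on $P_j(y_3)$ by the factor $j(j+1)\le2\ell^2$, we get $\bar b\le7/d\le 14\ell^{-2}$. Bernstein's inequality on great circles gives $|\nabla P|\le\ell$ and $|\Delta P|\le2\ell^2$, so $b\le6$.

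Next we show that $1-P_j(\cos r)^2\ge c\min\{1,j^2r^2\}$ for $j\ge1$. If $jr\ge\pi/2$, then [19, Theorem 7.3.3] gives
$$P_j(\cos r)^2\le\frac2{\pi j\sin r}\le\frac2\pi .$$
Suppose that $jr\le\pi/2$. The cosine coefficients of $P_j(\cos r)$ are nonnegative, so $P_j(\cos r)^2=\sum_{k=0}^{2j}\alpha_k\cos kr$ with $\alpha_k\ge0$. Expansion at $r=0$ gives $\sum\alpha_k=1$ and $\sum\alpha_kk^2=j(j+1)$. The claim follows from $1-\cos kr\ge2k^2r^2/\pi^2$.

The indices $j\ge\ell/2$ carry at least half of the weight in $P$. Convexity of the square now gives the lower bound on $w$, and (2) is proved.

We have $|\Delta w|\le2|\nabla P|^2+2|P\Delta P|\le2\ell^2b$ and $|\nabla w|^2\le4\ell^2b$. As $t+w\le2$, the first inequality in (3) follows.

For the second, regard $w$ as an even trigonometric polynomial in $r$. It has degree at most $2\ell$ and is bounded by $1$, so $|w^{(4)}|\le16\ell^4$. Thus
$$w=ar^2+O(\ell^4r^4),\qquad w'=2ar+O(\ell^4r^3),\qquad w''=2a+O(\ell^4r^2),$$
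where $c\ell^2\le a\le2\ell^2$. For $r\le1/\ell$ we obtain $\Delta w=w''+w'\cot r=4a+O(\ell^4r^2)$. The terms $4a^2r^2$ in $w\Delta w$ and $|\nabla w|^2$ cancel, and therefore
$$R(t+w)=4at+O(\ell^4r^2t+\ell^6r^4).$$
Since $\ell^2r^2\le Cw$, this proves the inequality for $r\le1/\ell$. For $r\ge1/\ell$ we have $w\ge c$ and $\ell^{-2}R(t+w)\ge-48$, so it is enough to enlarge $C_1$. □

### 2.3 Polyhedral and Measure-Based Outer Approximations

Call $K$ *measure-based of order $N$* if
$$K=\Big\{x:\int_Bx(y)\,dE(y)\succeq0\Big\},$$
where $E$ is a nonzero finite measure whose values are positive semi-definite $N\times N$ matrices. Lasserre's cones [9] have this form for any reference measure. So does every outer approximation given by $N$ linear inequalities. Indeed, a linear functional that is nonnegative on $\mathcal S$ is a nonnegative combination of point evaluations, so we may take $E$ diagonal.

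**Proposition 1** *Every measure-based cone of order at most $N$ has error at least $c\min\{1,n/N\}$. There is a set $F\subset B$ of at most $N$ points for which $\{x:x\ge0\text{ on }F\}$ has error at most $C\min\{1,n/N\}$.*

*Proof* After removing the kernel of $E(B)$ and applying a congruence, we may assume that $E(B)=I$. Then $\phi_K(x)$ is the least eigenvalue of $\int x\,dE$. Let $\varepsilon=\operatorname{err}(K)$.

By (1), some unit vector $v$ satisfies $\int w\,d(v^\top Ev)\le\varepsilon$. Markov's inequality gives $\operatorname{tr}E(\{w\le2\varepsilon\})\ge\frac12$. The same holds for every rotation of $w$. Averaging over rotations shows that $\{w\le2\varepsilon\}$ has normalized area at least $1/(2N)$. By (2), either $\varepsilon\ge c$ or this area is at most $C\varepsilon/\ell^2$. This proves the lower bound.

For the upper bound, choose $F$ with covering radius $\eta\le CN^{-1/2}$. Bernstein's inequality on a great circle through a minimizer of $x$ gives $\min_Fx-\phi(x)\le\frac12m^2\eta^2\operatorname{osc}(x)$. □

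### 2.4 A Trace Inequality for Hyperbolic Polynomials

A real form $p$ of degree $N\ge1$ on $\mathbb R^n$ is *hyperbolic* with respect to $f$ if $p(f)\neq0$ and, for every $g$, the polynomial $\tau\mapsto p(\tau f-g)$ has only real roots. These roots
$$\lambda_1(g;f)\ge\dots\ge\lambda_N(g;f)$$
are the eigenvalues of $g$ relative to $f$. The *hyperbolicity cone* is $K=\{g:\lambda_N(g;f)\ge0\}$. We choose the sign of $p$ so that $p(f)>0$, and we use two known theorems.

**(H1)** (Gårding [5]) The cone $K$ is closed and convex. The form $p$ is hyperbolic with respect to every $f\in\operatorname{int}K$, with the same cone $K$.

**(H2)** (Helton–Vinnikov [7], Lewis–Parrilo–Ramana [11]) For $f\in\operatorname{int}K$ and $g,k\in\mathbb R^n$, there are real symmetric $N\times N$ matrices $G,H$ such that
$$p(\tau f+\alpha g+\beta k)=p(f)\det(\tau I+\alpha G+\beta H).$$

In (H2), the eigenvalues of $\tau f+\alpha g+\beta k$ relative to $f$ are those of $\tau I+\alpha G+\beta H$. By Sylvester's law of inertia, the number $\operatorname{neg}(g)$ of negative eigenvalues of $g$ therefore does not depend on $f\in\operatorname{int}K$. By monotonicity of matrix eigenvalues,
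$$\operatorname{neg}(g+k)\le\operatorname{neg}(g),\qquad\lambda_1(g+k;f)\ge\lambda_1(g;f)\qquad(k\in K). \tag{4}$$

Put $T_f(g)=\sum_j\lambda_j(g;f)$. From $p(f+sg)=p(f)\prod_j(1+s\lambda_j(g;f))$ we get
$$T_f(g)=D\log p(f)[g],\qquad \sum_j\lambda_j(g;f)^2=-D^2\log p(f)[g,g]. \tag{5}$$
So $T_f$ is linear, it is nonnegative on $K$, and $T_f(f)=N$.

The next lemma is a trace analogue of Kadison's Schwarz inequality [8].

**Lemma 2** *Let $f\in\operatorname{int}K$. If $k-2\tau g+\tau^2f\in K$ for all real $\tau$, then $\sum_j\lambda_j(g;f)^2\le T_f(k)$.*

*Proof* In (H2), choose an orthonormal basis in which $G$ is diagonal. The matrix $H-2\tau G+\tau^2I$ is positive semi-definite for every $\tau$. Its $j$th diagonal entry at $\tau=G_{jj}$ shows that $H_{jj}\ge G_{jj}^2$. Now sum over $j$. □

For a quantity that depends on polynomials on $B$, let $\mathbb E$ denote its average when all these polynomials are composed with the same uniformly random rotation. The form $p$ is held fixed.

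**Proposition 2** *Suppose that the hyperbolicity cone $K$ contains $\mathcal S$. Let $q$ be an even polynomial of degree at most $m/2$ that is positive on $B$, and let $f=q^2$. Then*
$$\mathbb E\,T_f(R(q))\le0 .$$

*Proof* The number $\mathbb E\log p(f)$ does not change if we apply a further rotation through an angle $s$ about the $i$th axis. Differentiating twice at $s=0$ and using (5), we find
$$\mathbb E\,T_f(L_i^2f)=\mathbb E\sum_j\lambda_j(L_if;f)^2 .$$
For every real $\tau$,
$$4(L_iq)^2-2\tau L_if+\tau^2f=(2L_iq-\tau q)^2\in\mathcal S .$$
Lemma 2 therefore gives $\mathbb E\,T_f\big(L_i^2f-4(L_iq)^2\big)\le0$. Sum over $i$ and use $\Delta f-4|\nabla q|^2=2R(q)$. □

### 2.5 Hyperbolic Outer Approximations

**Theorem 1** *Let $m\ge4$ be even, and let $K\supseteq\mathcal S$ be the hyperbolicity cone of a form of degree $N$ on $\mathbb R^n$. Then*
$$\operatorname{err}(K)\ge\frac1{4N^2}\qquad\text{and}\qquad\operatorname{err}(K)\ge c\min\{1,n/N\}^2 .$$

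*Proof* Let $\varepsilon=\operatorname{err}(K)$. If $f$ is positive on $B$, then
$$\lambda_1(1;f)=\min\{\lambda:\lambda f-1\in K\}=\frac1{\phi_K(f)}.$$
Suppose that $f=q^2$, where $\min_Bq=t>0$ and $\max_Bq\le1+t$. By (1), for $f$ and all its rotations,
$$T_f(1)\ge\lambda_1(1;f)\ge\frac1{t^2+(1+2t)\varepsilon}. \tag{6}$$

For the first bound, take $q=1+t-y_3^2$. Then $\Delta q=6y_3^2-2$ and $|\nabla q|^2=4y_3^2(1-y_3^2)$. Hence
$$R(q)=4t(1+t)-2tq-2q^2\ge2t(1+t)-2f .$$
Proposition 2 and (6) give
$$t^2+(1+2t)\varepsilon\ge\frac{t(1+t)}N .$$
At $t=1/(2N)$, this reads $\varepsilon\ge1/(4N^2)$.

For the second bound, take any $t\in(0,1]$ with $t^2\ge\varepsilon$. With $w,b$ from Lemma 1, put
$$q=t+w,\qquad f=q^2,\qquad g=\ell^{-2}R(q).$$
By (3), (4) and (6),
$$\lambda_1(g;f)\ge\frac{c_1}{4t}-C_1. \tag{7}$$

We now bound the negative eigenvalues of $g$ relative to $f$. The number of them below $-s$ is $\operatorname{neg}(g+sf)$. For $s\ge C_1$ this number is zero, by (3). Let $0<s<C_1$. By (2) we have $f\ge w^2\ge2w-1\ge1-2b$, so
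$$g+sf\ge s-C_2b,\qquad C_2=8+2C_1 .$$
Apply (4), and count the negative eigenvalues of the right side relative to $1$. This gives
$$\operatorname{neg}(g+sf)\le\#\{j:C_2\lambda_j(b;1)>s\}.$$
Since $b\in\mathcal S$, integration over $s>0$ yields
$$\sum_j\max\{-\lambda_j(g;f),0\}\le C_2T_1(b).$$
Together with (7), this shows that
$$T_f(g)\ge\frac{c_1}{4t}-C_1-C_2T_1(b).$$

This inequality holds after any common rotation of $w$ and $b$. By linearity, $\mathbb E\,T_1(b)=N\bar b\le14N/\ell^2$. Proposition 2 therefore gives
$$\frac{c_1}{4t}\le C_1+\frac{14C_2N}{\ell^2},$$
and so $t\ge c\min\{1,n/N\}$. As $t\in(0,1]$ was arbitrary subject to $t^2\ge\varepsilon$, the second bound follows. □

## 3 The Linear Matrix Inequality Approach

By Proposition 1, no measure-based LMI can attain the bound of Theorem 1 when $N/n$ is large. We now construct an LMI that does.

### 3.1 The Matrix

Let $\mathbb T=(\mathbb R/2\pi\mathbb Z)^2$, with measure $d\theta$ of total mass $1$. On $\mathbb T$, we write $|\theta|$ for the distance to $0$. For $x\in\mathbb R^n$, define
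$$X(\theta)=x(\sin\theta_1\cos\theta_2,\ \sin\theta_1\sin\theta_2,\ \cos\theta_1)=\sum_{|l|_\infty\le m}\hat X_le^{il\cdot\theta}.$$
The range of $X$ is the range of $x$ on $B$.

Fix once and for all a smooth real function $\psi$ supported in $[-\frac12,\frac12]^2$ such that $\rho=\psi^4$ has integral $1$. The second partial derivatives of $\rho$ satisfy
$$|\rho_{\alpha\beta}|\le C\sqrt\rho. \tag{8}$$

For an integer $L\ge2m$, let $A(x)$ be the Hermitian matrix indexed by $j,k\in\{-L,\dots,L\}^2$ with entries
$$A(x)_{jk}=\hat X_{j-k}\left[2\rho\Big(\frac{j+k}{2L}\Big)-\frac12\rho\Big(\frac jL\Big)-\frac12\rho\Big(\frac kL\Big)+\gamma\Big(\frac mL\Big)^4e^{-|j-k|_1/m}\right]. \tag{9}$$
Here $\gamma>0$ is an absolute constant, chosen in Proposition 3. The matrix is linear in $x$ and has at most $(2m+1)^2$ nonzero entries in each row. Also, $A(1)$ is diagonal and positive definite.

Evaluating $\rho$ at the midpoint is the rule of Weyl quantization. The two endpoint terms remove its error of order $L^{-2}$, and the last term absorbs what remains.

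We need an integral formula for (9). Fix a complex vector $a=(a_j)$ and put $u(\theta)=\sum_ja_je^{ij\cdot\theta}$. For $\sigma\in C_c^\infty(\mathbb R^2)$, define $\Gamma_\sigma$ by
$$\sigma(\xi/L)=\int_{\mathbb R^2}\Gamma_\sigma(\delta)e^{-2i\xi\cdot\delta}\,d\delta .$$
Then $\Gamma_\sigma(\delta)$ is $L^2$ times a fixed Schwartz function of $L\delta$. Differentiation in $\xi$ gives
$$\delta_\alpha\delta_\beta\Gamma_\rho=-\frac1{4L^2}\Gamma_{\rho_{\alpha\beta}}. \tag{10}$$

For a function $g$ on $\mathbb T$, write $g_\pm=g(\theta\pm\delta)$. For a function $F(\theta,\delta)$, put
$$\langle F\rangle_\sigma=\int_{\mathbb T}\int_{\mathbb R^2}\Gamma_\sigma(\delta)\,F(\theta,\delta)\,\overline{u_+}\,u_-\,d\delta\,d\theta .$$
For bounded real $g,h$, Parseval's identity gives
$$\langle g_+h_-\rangle_\sigma=\sum_{j\in\mathbb Z^2}\sigma(j/L)\,\overline{(\widehat{gu})_j}\,(\widehat{hu})_j . \tag{11}$$

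Finally, for continuous real $f$, let
$$Q(f)=\big\langle 2f-\tfrac12f_+-\tfrac12f_-\big\rangle_\rho .$$
Expanding $u$ shows that
$$Q(f)=\sum_{j,k}\overline{a_j}a_k\hat f_{j-k}\Big[2\rho\Big(\frac{j+k}{2L}\Big)-\frac12\rho\Big(\frac jL\Big)-\frac12\rho\Big(\frac kL\Big)\Big].$$
Hence $Q(f)$ is real, and
$$a^*A(x)a=Q(X)+\gamma\Big(\frac mL\Big)^4\int_{\mathbb T}W|u|^2\,d\theta. \tag{12}$$
Here $W=X*\kappa$, where $\kappa(\theta)=\sum_le^{-|l|_1/m}e^{il\cdot\theta}$ is a product of two Poisson kernels. The function $\kappa$ is positive and has mean $1$.

### 3.2 Positive Semi-definiteness

We use the following case of the decomposition theorem of Lerner and Morimoto [10].

**(LM)** There is an absolute integer $J$ such that every nonnegative $f\in C_c^\infty(\mathbb R^2)$ is a sum of $J$ squares of real $C^{1,1}$ functions. Each of these functions $g$ satisfies, for every unit vector $e$,
$$\|\partial_e^2g\|_\infty^2+\|\partial_e(\partial_eg\,\partial_e^2g)\|_\infty+\|\partial_e^2(g\,\partial_e^2g)\|_\infty\le C\|D^4f\|_\infty ,$$
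with derivatives taken in the sense of distributions.

**Lemma 3** *Let $f\ge0$ be smooth on $\mathbb T$ and supported in a closed square $U$ of side at most $\pi$. Put $M=\|D^4f\|_\infty$. Then*
$$Q(f)\ge-CML^{-4}\int_{\mathbb T}\big(1+L\operatorname{dist}(\theta,U)\big)^{-8}|u|^2\,d\theta .$$

*Proof* Apply (LM) to one period of $f$. The resulting functions vanish outside $U$, so we may regard them as functions on $\mathbb T$. Since $Q$ is linear, it is enough to prove the bound for $Q(g^2)$, where $g$ is one of them.

Write $\partial_\delta^2g=\sum\delta_\alpha\delta_\beta g_{\alpha\beta}$, and define $Z(\theta,\delta)$ by
$$2g^2-\tfrac12g_+^2-\tfrac12g_-^2=g_+g_--g_+(\partial_\delta^2g)_--g_-(\partial_\delta^2g)_++Z .$$
We claim that $|Z|\le C\eta$ almost everywhere, where $\eta=M|\delta|^4$.

Fix $\delta$ and put $G(s)=g(\theta+s\delta)$. By (LM) and Fubini's theorem, the following hold for almost every $\theta$:

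- $|G''|^2\le C\eta$;
- $G'G''=H_1$, where $H_1$ is Lipschitz and $|H_1'|\le C\eta$;
- $GG''=H_0$, where $H_0$ is $C^{1,1}$ and $|H_0''|\le C\eta$.

The bound on $G''$ and the two identities hold for almost every $s$, including $s=\pm1$. For such $s\in[-1,1]$ and any $s'\in[-1,1]$, Taylor's formula gives
$$G(s')G''(s)=H_0(s)+(s'-s)H_1(s)+O(\eta).$$
Add this to the same formula at $(-s,-s')$. Since $H_0(s)+H_0(-s)=2H_0(0)+O(\eta)$ and $H_1(s)-H_1(-s)=O(\eta)$, we get
$$G(s')G''(s)+G(-s')G''(-s)=2H_0(0)+O(\eta). \tag{$*$}$$

Now let
$$z=\tfrac12\big(G(1)+G(-1)\big)-G(0)=\tfrac12\int_0^1(1-s)\big(G''(s)+G''(-s)\big)\,ds .$$
Then $z^2=O(\eta)$, and $(*)$ with $s'=0$ gives $G(0)z=\frac12H_0(0)+O(\eta)$. Consequently
$$2G(0)^2-\tfrac12G(1)^2-\tfrac12G(-1)^2-G(1)G(-1)=-4G(0)z-2z^2=-2H_0(0)+O(\eta).$$
Adding $(*)$ with $s=1$ and $s'=-1$ proves the claim.

Put $v=gu$ and $v^{\alpha\beta}=g_{\alpha\beta}u$. By (10) and (11),
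$$Q(g^2)=\sum_j\Big[\rho(j/L)|\hat v_j|^2+\frac1{2L^2}\sum_{\alpha,\beta}\rho_{\alpha\beta}(j/L)\operatorname{Re}\big(\overline{\hat v_j}\,\hat v^{\alpha\beta}_j\big)\Big]+\langle Z\rangle_\rho .$$
By (8), we may complete the square in $\sqrt{\rho(j/L)}\,|\hat v_j|$. Each bracket is then at least $-CL^{-4}\sum_{\alpha,\beta}|\hat v^{\alpha\beta}_j|^2$. By Parseval's identity, the sum over $j$ is at least $-CML^{-4}\int_U|u|^2\,d\theta$.

It remains to bound $\langle Z\rangle_\rho$. The function $Z$ vanishes unless one of the points $\theta,\theta\pm\delta$ lies in $U$. In that case both $\theta\pm\delta$ are within $2|\delta|$ of $U$. Using $2|u_+u_-|\le|u_+|^2+|u_-|^2$, we obtain
$$|\langle Z\rangle_\rho|\le CM\int_{\mathbb T}|u(\theta)|^2\int_{2|\delta|\ge\operatorname{dist}(\theta,U)}|\Gamma_\rho(\delta)|\,|\delta|^4\,d\delta\,d\theta .$$
The inner integral is at most $CL^{-4}(1+L\operatorname{dist}(\theta,U))^{-8}$. □

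**Proposition 3** *There is an absolute constant $\gamma>0$ such that $A(x)\succeq0$ for all $x\in\mathcal S$ and all $L\ge2m$.*

*Proof* Let $x\in\mathcal S$, so that $X\ge0$. For $|s|\le\pi$, each Poisson factor of $\kappa$ is comparable to $m/(1+m^2s^2)$. It follows that
$$\kappa(\theta)\ge cm^2(1+m|\theta|)^{-4},\qquad W(\theta')\le C(1+m|\theta-\theta'|)^4\,W(\theta).$$

Fix $\zeta\in C_c^\infty(\mathbb R^2)$ equal to $1$ on $[-1,1]^2$, and let $V(\theta)=\sum_l\zeta(l/m)e^{il\cdot\theta}$. Then $X=X*V$. For $0\le i\le4$, Poisson summation gives
$$|D^iV|\le Cm^{2+i}(1+m|\theta|)^{-4}\le Cm^i\kappa .$$
Since $X\ge0$, we conclude that $|D^iX|\le Cm^iW$ pointwise.

Let $\theta_\nu$ run over the $m^2$ points of the grid of mesh $2\pi/m$ in $\mathbb T$. Take a smooth partition of unity $\chi_\nu\ge0$ with $|D^i\chi_\nu|\le Cm^i$ for $i\le4$, where $\chi_\nu$ is supported in the square of side $4\pi/m$ centered at $\theta_\nu$. Then
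$$\|D^4(\chi_\nu X)\|_\infty\le Cm^4W(\theta_\nu).$$
Apply Lemma 3 to each $\chi_\nu X$ and add. As $L\ge m$, we get
$$Q(X)\ge-C\Big(\frac mL\Big)^4\int_{\mathbb T}\sum_\nu W(\theta_\nu)(1+m|\theta-\theta_\nu|)^{-8}\,|u|^2\,d\theta .$$
The sum is at most
$$CW(\theta)\sum_\nu(1+m|\theta-\theta_\nu|)^{-4}\le CW(\theta).$$
Thus (12) is nonnegative once $\gamma$ is a large enough absolute constant. □

### 3.3 The Optimal Error

Fix $\gamma$ as in Proposition 3, and let $K_L=\{x:A(x)\succeq0\}$.

**Theorem 2** *Let $m\ge4$ be even. There is an absolute constant $C_0\ge2$ such that, for $L\ge C_0m$, the cone $K_L$ is an outer approximation with*
$$\operatorname{err}(K_L)\le C(m/L)^4. \tag{13}$$
*For every $N\ge1$, there is an outer approximation with error at most $C\min\{1,n/N\}^2$ that is given by a real LMI of order at most $N$ and is a hyperbolicity cone of degree at most $N$.*

*Proof* Proposition 3 gives $\mathcal S\subseteq K_L$. For $\theta\in\mathbb T$, take $a_j=e^{-ij\cdot\theta}$ in (12).

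Suppose that $|j-k|_\infty\le m$ and that one of the three values of $\rho$ in (9) is nonzero. Since $L\ge2m$, both $j$ and $k$ then lie in $\{-L,\dots,L\}^2$. We may therefore extend the sum for $Q(X)$ to all $j,k\in\mathbb Z^2$. With $\hat\rho(\xi)=\int\rho(s)e^{-i\xi\cdot s}\,ds$, Poisson summation gives
$$\begin{aligned}Q(X)&=\sum_l\hat X_le^{il\cdot\theta}\sum_k\Big[2\rho\Big(\frac{k+l/2}L\Big)-\rho\Big(\frac kL\Big)\Big]\\&=L^2\sum_{\mu\in\mathbb Z^2}\hat\rho(2\pi L\mu)\big[2X(\theta+\pi\mu)-X(\theta)\big]\\&=L^2\big[X(\theta)+O(L^{-4}\|X\|_\infty)\big].\end{aligned}$$
Also, $\|W\|_\infty\le\|X\|_\infty$ and $\int|u|^2=(2L+1)^2$. Hence (12) shows that
$$x\in K_L\quad\Longrightarrow\quad\phi(x)\ge-C(m/L)^4\max_B|x|. \tag{14}$$

If $C_0$ is large enough, (14) excludes $x=-1$, so $K_L\ne\mathbb R^n$. For arbitrary $x$, apply (14) to $x-\phi_{K_L}(x)$. This tensor lies in $K_L$, and its absolute value on $B$ is at most $\operatorname{osc}(x)$. This proves (13).

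Separating real and imaginary parts turns $A(x)$ into a real symmetric matrix of order $2(2L+1)^2$. It is positive definite at $x=1$, so its determinant is hyperbolic with cone $K_L$. Given $N$, take the largest $L\ge C_0m$ with $2(2L+1)^2\le N$. Then $N\ge n$, and (13) is at most $C(n/N)^2$. If there is no such $L$, then $N\le Cn$ and a single inequality $x(y)\ge0$ suffices. □

Proposition 1 and Theorems 1 and 2 establish the table in Sect. 1. Note that $\phi_{K_L}(x)$ is the least eigenvalue of $A(1)^{-1/2}A(x)A(1)^{-1/2}$. So one sparse eigenvalue problem gives the smallest Z-eigenvalue to within $C(m/L)^4\operatorname{osc}(x)$.

### 3.4 The Convex Program

We transfer the error to optimal values by the argument of [14, Proposition 2].

**Corollary 1** *Let $h:\mathbb R^n\to\mathbb R$ be convex, and let $\mathcal C$ be a compact convex set containing a positive definite tensor $\hat x$. Let $h^*$ be the minimum of $h$ on $\mathcal C\cap\mathcal S$. If $L\ge C_0m$ and $x_L$ minimizes $h$ on $\mathcal C\cap K_L$, then*
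$$0\le h^*-h(x_L)\le C\Big(\frac mL\Big)^4\,\frac{\max_{\mathcal C}\operatorname{osc}}{\phi(\hat x)}\,\big[h(\hat x)-h(x_L)\big].$$

*Proof* The first inequality holds because $\mathcal S\subseteq K_L$. Put $\eta=\operatorname{err}(K_L)\max_{\mathcal C}\operatorname{osc}$ and $s=\eta/(\phi(\hat x)+\eta)$. By (1), $\phi(x_L)\ge-\eta$. Since $\phi$ is concave, $(1-s)x_L+s\hat x$ lies in $\mathcal C\cap\mathcal S$. Hence $h^*-h(x_L)\le s[h(\hat x)-h(x_L)]$, and (13) completes the proof. □

## 4 Final Remarks

A hyperbolic form $p$ of degree $N$ gives the self-concordant barrier $-\log p$ with parameter $N$ [6]. For error $\varepsilon$ below an absolute constant, the least degree is of order $n\varepsilon^{-1/2}$. The logarithmic barrier of a polyhedral approximation needs order $n\varepsilon^{-1}$. These bounds do not restrict other barriers, or formulations with auxiliary variables.

The matrix (9) is explicit except for the constant $\gamma$, which we have not evaluated. We have not tested it numerically.

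The assumption $m\ge4$ is necessary, since for $m=2$ the cone $\mathcal S$ is given by an LMI of order $3$. The sharpness of our lower bound also depends on working in three-dimensional space. On a sphere of dimension $k$, a function $w\approx ar^2$ has $w\Delta w-|\nabla w|^2\approx(2k-4)a^2r^2$, and the cancellation in Lemma 1 occurs only for $k=2$. We do not determine the optimal error for tensors in more variables.
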